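# A Short Proof of Upper Hölder Continuity of Minimal Points

Claude

*Autonomous unpublished manuscript*

We give a short proof of Bednarczuk's theorem on upper Hölder continuity of minimal points in a normed space ordered by a closed convex pointed cone with nonempty interior. The theorem applies to a set which is perturbed in an upper and lower Hölder way, and whose rate of containment is bounded below by a power function for small arguments. The proof uses only the definitions and the triangle inequality. It gives the original order and constant, and it does not need the weak compactness assumptions of the original statement.

*Keywords:* Minimal points, rate of containment, Hölder multivalued mappings, parametric vector optimization

## 1. Introduction

Growth conditions are a standard source of stability estimates in scalar optimization. One shows that a solution of the perturbed problem is almost optimal for the original problem, and the growth condition turns this into a bound on its distance from the solution set, see e.g. [1], [5]. For vector problems, Bednarczuk [2] introduced a suitable measure of growth, the rate of containment. Her main result, [2, Theorem 4.2], says that power growth of this rate makes the minimal points upper Hölder under Hölder perturbations, provided that one of two weak compactness conditions holds. For related results see e.g. [3], [4], [7].

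In this paper we prove that theorem directly. The proof in [2] first shows that the supremum defining the rate of containment of a point is attained. This takes weakly convergent subnets, a separate argument for each compactness condition, and a separation theorem [2, Propositions 3.2 and 3.4]. The perturbed set is then split into two parts, one of which is shown to contain no minimal point. We instead start from a perturbed minimal point and bound the supremum *from above* at a nearby point of the original set. An upper bound needs no maximizer, so the attainment argument and the compactness conditions both disappear, with no loss in the constant.

The comparison of four points in (5) below comes from formula (6) of [2], and the overall scheme is the scalar one recalled above. The rate of containment of a point is also close to the merit function of Liu, Ng and Yang [8], see also [9]. Our upper bound is akin to the Lipschitz property of that function [6, Theorem 3.1]. No result of these papers is used in our proofs. We have not been able to consult the full texts of [3] and [4], so we claim no priority for the fact that compactness can be dropped.

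In Section 2 we recall the rate of containment. Section 3 contains the main result, Theorem 3.2, with its proof and an example showing that the estimate is sharp when the growth exponent is at least one. In Section 4 we apply it to parametric problems whose solutions satisfy a global growth condition.

Throughout, $U$ and $Y\neq\{0\}$ are normed spaces, $B$ is the **open** unit ball of $Y$, and $\mathcal K\subset Y$ is a closed convex pointed cone with $\operatorname{int}\mathcal K\ne\emptyset$. The set of minimal points of $A\subset Y$ is
$$Min(A|\mathcal K)=\{y\in A \mid (y-\mathcal K)\cap A=\{y\}\}.$$
Since $\mathcal K$ is pointed, $0\notin\operatorname{int}\mathcal K$. Therefore
$$y-w\notin\operatorname{int}\mathcal K\qquad\text{for all } y\in Min(A|\mathcal K),\ w\in A. \tag{1}$$
We write $d(y,A)=\inf_{x\in A}\|y-x\|$, with the conventions $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

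## 2. Rate of Containment

**Definition 2.1** ([2]). Let $A\subset Y$. The **rate of containment of a point** $z\in Y$ is
$$\mu(z)=\sup\{r\ge0 \mid z-\eta+rB\subset\mathcal K\ \text{ for some }\eta\in Min(A|\mathcal K)\}.$$
The **rate of containment of the set** $A$ is the function
$$\delta(\varepsilon)=\inf\{\mu(z)\mid z\in A,\ d(z,Min(A|\mathcal K))\ge\varepsilon\},\qquad\varepsilon>0.$$

**Example 2.2.** Let $Y=\mathbb R^2$ with the maximum norm, and let $\mathcal K=\mathbb R^2_+$.

(a) For $p\ge1$ and $0<c\le1$ put
$$A=\{(x_1,x_2)\mid 0\le x_1\le1,\ cx_1^p\le x_2\le x_1\}.$$
Then $Min(A|\mathcal K)=\{0\}$. For $x\in A$ we have $\|x\|=x_1$ and $\mu(x)=x_2$. Hence $\delta(\varepsilon)=c\varepsilon^p$ for $0<\varepsilon\le1$.

(b) Let $A=\{(x_1,x_2)\mid x_1+x_2\ge0\}$. Then $Min(A|\mathcal K)$ is the line $x_1+x_2=0$. For $x\in A$, both $\mu(x)$ and the distance from $x$ to this line equal $(x_1+x_2)/2$. Hence $\delta(\varepsilon)=\varepsilon$.

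## 3. Upper Hölder Continuity of Minimal Points

Let $\Gamma:U\rightrightarrows Y$ be a multivalued mapping, and put
$$M(u)=Min(\Gamma(u)|\mathcal K).$$

**Definition 3.1.** Let $\ell,L>0$. A multivalued mapping $F:U\rightrightarrows Y$ is called

- **upper Hölder at $u_0$** with order $\ell$ and constant $L$ if $F(u)\subset F(u_0)+L\|u-u_0\|^{\ell}B$ for all $u$ near $u_0$,
- **lower Hölder at $u_0$** with order $\ell$ and constant $L$ if $F(u_0)\subset F(u)+L\|u-u_0\|^{\ell}B$ for all $u$ near $u_0$.

The following statement is Theorem 4.2 of [2] without its compactness assumptions.

**Theorem 3.2.** *Let $\mathcal K\subset Y$ be a closed convex pointed cone with $\operatorname{int}\mathcal K\neq\emptyset$. At $u_0$, let $\Gamma:U\rightrightarrows Y$ be upper Hölder with order $\ell_1$ and constant $L_1$, and lower Hölder with order $\ell_2$ and constant $L_2$. Assume that, for some $c,p>0$, the rate of containment of $\Gamma(u_0)$ satisfies $\delta(\varepsilon)\ge c\varepsilon^p$ for all sufficiently small $\varepsilon>0$. Then, for all $u$ near $u_0$,*
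$$M(u)\subset M(u_0)+\left(L_1+\Big(\frac{L_1+L_2}{c}\Big)^{1/p}\right)\|u-u_0\|^{\min\left\{\ell_1,\frac{\min\{\ell_1,\ell_2\}}{p}\right\}}B. \tag{2}$$

**Proof.** The case $u=u_0$ is trivial. For $u\neq u_0$ put
$$a=L_1\|u-u_0\|^{\ell_1},\qquad b=L_2\|u-u_0\|^{\ell_2},\qquad \varepsilon=\Big(\frac{a+b}{c}\Big)^{1/p}. \tag{3}$$
For $u$ close enough to $u_0$ we have $\|u-u_0\|\le1$ and
$$\Gamma(u)\subset\Gamma(u_0)+aB,\qquad \Gamma(u_0)\subset\Gamma(u)+bB,\qquad \delta(\varepsilon)\ge a+b. \tag{4}$$

Let $y\in M(u)$, and choose $z\in\Gamma(u_0)$ with $\|y-z\|<a$. For each $\eta\in M(u_0)$ there is $w\in\Gamma(u)$ with $\|\eta-w\|<b$, and so
$$\|(y-w)-(z-\eta)\|<\|y-z\|+b. \tag{5}$$
By (1), $y-w\notin\operatorname{int}\mathcal K$. Thus no open ball about $z-\eta$ of radius $\|y-z\|+b$ or more lies in $\mathcal K$. As $\eta$ was arbitrary,
$$\mu(z)\le\|y-z\|+b<a+b\le\delta(\varepsilon).$$
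By the definition of $\delta$, this forces $d(z,M(u_0))<\varepsilon$. Hence
$$d(y,M(u_0))<a+\varepsilon. \tag{6}$$
Since $\|u-u_0\|\le1$, the number $a+\varepsilon$ does not exceed the radius in (2). □

**Remark 3.3.** In [2] it is assumed in addition that $M(u_0)$ is weakly compact, or that $M(u_0)$ is bounded and weakly closed and $\mathcal K$ has a weakly compact base. The set in Example 2.2(b) satisfies neither condition, but it does satisfy the growth condition of Theorem 3.2.

Minimality of $y$ enters the proof only through (1). So, for $u\ne u_0$ near $u_0$, estimate (6) holds for every weakly minimal point of $\Gamma(u)$, that is, for every $y\in\Gamma(u)$ outside $\Gamma(u)+\operatorname{int}\mathcal K$.

Taking equal orders and equal constants, we recover Corollaries 4.3 and 4.4 of [2].

**Corollary 3.4.** *Let $\Gamma$ be upper and lower Hölder at $u_0$ with order $\ell$ and constant $L$. Assume that the rate of containment of $\Gamma(u_0)$ satisfies $\delta(\varepsilon)\ge c\varepsilon^p$ for small $\varepsilon>0$, where $c>0$ and $p\ge1$. Then $M$ is upper Hölder at $u_0$ with order $\ell/p$ and constant $L+(2L/c)^{1/p}$. In particular, if $\ell=p=1$, then $M$ is upper Lipschitz at $u_0$ with constant $(2+c)L/c$.*

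The next example shows that nothing is lost in (6) when $p\ge1$ and $0<c\le1$.

**Example 3.5.** Take $Y$, $\mathcal K$ and $A$ from Example 2.2(a). Let $U=\mathbb R$, $u_0=0$ and $\Gamma(0)=A$. Fix $L_1,L_2,\ell_1,\ell_2>0$ and $0<\theta<1$. For small $u\ne0$, define $a,b,\varepsilon$ by (3) and put
$$s=\theta^{2/p}\varepsilon,\qquad y=(s+\theta a,\ cs^p-\theta a),\qquad \Gamma(u)=\{x\in A\mid x_2\ge\theta b\}\cup\{y\}.$$
The point $y$ is at distance $\theta a<a$ from $(s,cs^p)\in A$. Every $x\in A$ with $x_2<\theta b$ is at distance at most $\theta b<b$ from $(\max\{x_1,\theta b\},\theta b)\in\Gamma(u)$. So the assumptions of Theorem 3.2 hold.

The second coordinate of $y$ is $\theta^2(a+b)-\theta a<\theta b$, which is smaller than that of any other point of $\Gamma(u)$. Hence $y\in M(u)$, while
$$d(y,M(0))\ge s+\theta a\ge\theta^2(a+\varepsilon).$$
Since $\theta$ can be arbitrarily close to $1$, the right-hand side of (6) cannot be multiplied by any constant smaller than $1$. In this range of $p$ and $c$, the order in (2) is therefore optimal. If moreover $p=1$ and $\ell_1=\ell_2$, so is the constant.

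## 4. Vector Optimization Problems

Let $X$ be a normed space, $f:X\to Y$ and $C:U\rightrightarrows X$. Consider the problem of minimizing $f(x)$ with respect to $\mathcal K$ subject to $x\in C(u)$. Its performance mapping, and its solution set at $u_0$, are
$$P(u)=Min(f(C(u))|\mathcal K),\qquad S=\{x\in C(u_0)\mid f(x)\in P(u_0)\}.$$
The result below is a variant of [2, Theorem 5.5], with the same method of proof. We require the growth condition on all of $C(u_0)$, whereas [2] requires it only near $S$. In return, no convexity or compactness is assumed.

**Theorem 4.1.** *Let $f$ be Lipschitz with constant $L>0$, and let $C$ be upper and lower Hölder at $u_0$ with order $\ell$ and constant $L_1$. Assume that there are $c>0$ and $p\ge1$ such that for every $x\in C(u_0)$ some $s\in S$ satisfies*
$$f(x)-f(s)+c\|x-s\|^pB\subset\mathcal K. \tag{7}$$
*Then $P$ is upper Hölder at $u_0$ with order $\ell/p$ and constant $LL_1+L(2LL_1/c)^{1/p}$.*

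**Proof.** The mapping $\Gamma(u)=f(C(u))$ is upper and lower Hölder at $u_0$ with order $\ell$ and constant $LL_1$. Let $x\in C(u_0)$ satisfy $d(f(x),P(u_0))\ge\varepsilon$, and take $s$ as in (7). Then
$$L\|x-s\|\ge\|f(x)-f(s)\|\ge\varepsilon,$$
so $\mu(f(x))\ge c(\varepsilon/L)^p$. Thus $\delta(\varepsilon)\ge cL^{-p}\varepsilon^p$, and Corollary 3.4 applies. □
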